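# Multi-Metric Adaptive Experimental Design Under a Fixed Budget with an Optimal Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Fiez, Liu and Liu (2025) study how to select, among $A$ treatments with $M$ metrics, the one best placed to pass an A/B test against a control. Their algorithm `SHRVar` has error probability at most $6M\log_2A\cdot\exp(-T/(2H_3\log_2A))$. We propose `UCBSweep`, which keeps this guarantee and also competes with the complexity $H^*$ of the best fixed allocation chosen with knowledge of all means. Its error exponent is at least of order $1/(H^*J\ln^2(eJ))$, where
$$J=\big\lceil\min\{\ln(mR),\ m\ln(1+A/m)\}\big\rceil .$$
Here $R$ is the ratio of the largest gap to the smallest, and $m$ is an effective number of metrics. The exponent can exceed that of `SHRVar` by a factor $A^{1-o(1)}$, even with two metrics. A matching lower bound determines, up to an absolute constant, every achievable dependence on $J$. In particular, with independent metrics and equal variances, the optimal worst-case loss against the oracle is $\Theta(M\ln(1+A/M))$.

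## 1 Introduction

Online experiments often screen many treatments adaptively and then validate one of them against the control on several metrics. Zhang et al. (2025) model this as a multi-metric multi-armed bandit (`M3AB`). They show that the treatment to select maximizes the smallest of its $M$ standardized effects, called $z$ values. Their main theorem bounds the error of a sequential halving rule, and they leave lower bounds and correlated metrics open.

**Challenges.** `SHRVar` loses efficiency in three places. It budgets each treatment for its noisiest metric. It rejects a treatment on one metric even when many speak against it. It also pays a factor $\log_2A$ on every instance. An oracle that knows the means avoids all three losses, but a fixed-budget algorithm cannot simply estimate the oracle's allocation: the rare failures of that estimate can dominate its error probability.

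**Contributions.**

- We express the oracle complexity $H^*$ through weighted averages of metrics, allowing correlation and accounting exactly for the shared control (Proposition 1).
- We give a finite-budget error bound in terms of $H^*$. For bounded $m$ and $R$, the exponent is within a constant of the oracle's for any number of treatments. The same algorithm satisfies the bound of Zhang et al. with no loss in constants (Theorem 1).
- We show that the remaining loss is optimal up to an absolute constant (Theorem 2).

## 2 Related Works

**Fixed-Budget Identification.** `SHRVar` extends sequential halving (Karnin et al., 2013) and `SHVar` (Lalitha et al., 2023). `UCB-E` (Audibert et al., 2010) avoids the logarithmic loss of elimination when the complexity is known, and our basic step is a multi-metric version of it. Selecting an arm that holds most of the pulls, and controlling the other arms in aggregate, follow `lil'UCB` (Jamieson et al., 2014).

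**Price of Adaptation.** The static oracle is due to Glynn and Juneja (2004). With one metric and equal variances, the worst-case loss against it is $\Theta(\ln A)$ (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). Komiyama et al. (2026) and Khair and Komiyama (2026) give nearly minimax algorithms for scalar rewards. Our lower bound changes one arm at a time, as Carpentier and Locatelli do, and uses geometric scales, as Goldberger does.

**Reductions from Fixed Confidence.** The closest general result is `FC2FB` (Balagopalan et al., 2026), which runs a fixed-confidence algorithm at a grid of confidence levels. It turns a high-probability sample complexity of order $H\ln(1/\delta)$ into an error bound $\exp(-\Omega(T/(H\ln T)))$. Even with $H=H^*$, this bound has exponent zero as $T\to\infty$. We borrow the grid, let its runs share samples, and show that together they cost only $O(J)$ runs.

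**Bandits with Multiple Metrics.** Shang et al. (2020) treat a min-max objective with vector feedback at fixed confidence. Pooling several estimates to bound a minimum from above appears in Kaufmann et al. (2018). Neither paper gives a fixed-budget bound.

## 3 Preliminaries

**`M3AB` with Correlated Metrics.** Arm $0$ is the control and arms $1,\dots,A$ are treatments, with $A\ge2$. A pull of arm $b$ returns an independent sample of $\mathcal N(\mu_b,C_b)$ in $\mathbb R^M$. The means are unknown. Each $C_b$ is known and positive definite, with diagonal entries $\sigma_{b,i}^2$. Zhang et al. take $C_b$ diagonal. Put
$$\Gamma_a=\operatorname{diag}\big((\sigma_{a,i}^2+\sigma_{0,i}^2)^{-1/2}\big),\qquad z_a=\Gamma_a(\mu_a-\mu_0)+\xi_a,\qquad v_a=\min_i z_{a,i},$$
where $\xi_a$ is the known vector of validation constants. We write $\hat z_a$ for the estimate of $z_a$ obtained from sample means.

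After at most $T$ pulls the agent recommends $\hat a$. The target $a^*=\arg\max_av_a$ is assumed unique. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $v_{a^*}-v_a$ over $a\neq a^*$, and let $R=\Delta_{\max}/\Delta_{\min}$. The *error exponent* is $E(\mu)=\liminf_{T\to\infty}-T^{-1}\ln\mathbb P_\mu(\hat a\ne a^*)$.

**Complexity Measure $H_3$.** The relative variances are $\rho_{a,i}^2=\sigma_{a,i}^2/(\sigma_{a,i}^2+\sigma_{0,i}^2)$ and $\lambda_{a,i}^2=1-\rho_{a,i}^2$. For a set $S$ of treatments, let $\rho_S^2=\sum_{a\in S}\max_i\rho_{a,i}^2$ and $\lambda_S=\max_{a\in S,i}\lambda_{a,i}$. The sampling fractions of `SHRVar` and the resulting variances are
$$\omega_{S,a}=\frac{\max_i\rho_{a,i}^2}{\rho_S(\rho_S+\lambda_S)},\qquad \omega_{S,0}=\frac{\lambda_S}{\rho_S+\lambda_S},\qquad \eta_{S,a,i}^2=\frac{\rho_{a,i}^2}{\omega_{S,a}}+\frac{\lambda_{a,i}^2}{\omega_{S,0}}.$$
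For $S\ni a^*$, set
$$d_{S,a}=\min_j\max_i\frac{[z_{a^*,j}-z_{a,i}]_+}{\eta_{S,a^*,j}+\eta_{S,a,i}}.$$
Then $1/H_3$ is the least $d_{S,a}^2$ over all $S\ni a^*$ and all suboptimal $a\in S$ outside the quarter of $S$ with smallest $d_{S,a}$. We use only the following consequence:
$$\text{at most }|S|/4\text{ suboptimal }a\in S\text{ satisfy }d_{S,a}^2<1/H_3.\tag{1}$$
In the notation of Zhang et al., $\eta=(\rho_S+\lambda_S)\kappa$. We follow the definition of $\kappa^2$ in their proof, since their main text omits the square.

**Effective Number of Metrics.** Let $Q_s$ be the set of probability vectors in $\mathbb R^M$ with at most $s$ nonzero entries. Write $|q|_a^2=q^\top\Gamma_aC_a\Gamma_aq$ for a treatment $a$, and $|x|_0^2=x^\top C_0x$. Define
$$m=\max_{a\ge1}\max_{q\in Q_M}|q|_a^{-2},\qquad\text{so that}\qquad m^{-1/2}\le|q|_a<1\quad(q\in Q_M).$$
For independent metrics, $m=\max_a\sum_i\rho_{a,i}^{-2}$. This equals $2M$ when all arms have the same variances.

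## 4 Characterization of the Oracle Complexity

Every weighted average $q\cdot z_a$ is an upper bound on $v_a$. To reject $a$, it therefore suffices to find, for each metric $j$, a positive contrast $G_{a,j}(q)=z_{a^*,j}-q\cdot z_a$. If each arm $b$ has $w_b$ samples, the estimate of this contrast has variance
$$V^w_{a,j}(q)=\frac{\rho_{a^*,j}^2}{w_{a^*}}+\frac{|q|_a^2}{w_a}+\frac{|\Gamma_aq-\Gamma_{a^*}e_j|_0^2}{w_0}.$$

**Definition 1 (Oracle Complexity).** A vector $w\in(0,\infty)^{A+1}$ is *$s$-sufficient* if, for all $a\ne a^*$ and all $j$, some $q_{a,j}\in Q_s$ satisfies $G_{a,j}(q_{a,j})\ge V^w_{a,j}(q_{a,j})^{1/2}$. Let $H_s^*$ be the infimum of $\sum_bw_b$ over such $w$, and let $H^*=H_M^*$.

**Proposition 1.**

1. *Among fixed sampling proportions followed by the recommendation $\arg\max_a\min_i\hat z_{a,i}$, the supremum of the error exponent is $1/(2H^*)$.*
2. *For every $s$, $\;H^*\le H_s^*\le4(A+1)/\Delta_{\min}^2$.*
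3. *If the metrics are independent and $v_{a^*}-\Delta_{\min}<y<v_{a^*}$, then*
$$H^*\le\frac{18}{(v_{a^*}-y)^2}+\sum_{a\ne a^*}\Big(\sum_i\frac{[y-z_{a,i}]_+^2}{\rho_{a,i}^2}\Big)^{-1}.\tag{2}$$
*The same bound holds for $H_s^*$ if each inner sum keeps only its $s$ largest terms.*

**Pooling Across Metrics.** In (2), the evidence against a treatment adds up over its deficient metrics, each weighted by its own precision. The index $s$ limits how many metrics are pooled.

## 5 A Confidence Sweeping Algorithm for `M3AB`

Let $K_s=(2eM/s)^s$, which increases with $s\in[M]$. Let $\mathcal B$ be the set of powers of two $\beta\le T$ with $\beta^2\ge32\ln K_1$. For $\beta\in\mathcal B$, let $s(\beta)$ be the largest $s\in[M]$ with $\beta^2\ge32\ln K_s$. If $\hat z_a(n)$ uses the first $n$ samples of treatment $a$, define the index
$$U_a(n,\beta)=\min_{q\in Q_{s(\beta)}}\Big\{q\cdot\hat z_a(n)+\frac{\beta|q|_a}{\sqrt n}\Big\}.$$
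For independent metrics it can be computed by bisection: $U_a(n,\beta)\le y$ exactly when the $s(\beta)$ largest terms $[y-\hat z_{a,i}(n)]_+^2/\rho_{a,i}^2$ sum to at least $\beta^2/n$.

**Algorithm 1: `Sweep`$(N,L)$**

1. Pull the control $N$ times, and use its sample mean $\hat\mu_0$ throughout the call. Open one new sample stream per treatment.
2. For each $\beta\in\mathcal B$ in decreasing order, run a *probe*:
   - Set $n_a=1$ for every treatment.
   - While $\sum_an_a<N$, double $n_a$ for a treatment maximizing $U_a(n_a,\beta)$.

   All probes read the same streams, and stream $a$ is extended only when $n_a$ exceeds its length. If an extension would make the total length exceed $L$, go to step 3.
3. Return the *shortlist* of treatments whose streams are longer than $N/2$.

The full algorithm takes weights $p_1\ge p_2\ge\dots\ge0$ with $\sum_kp_k\le1$. Put $r=1+\lceil\log_3(A/2)\rceil$ and $B=5T/(6r)$. Every ranking below is by $\min_i\hat z_{a,i}$, computed from fresh samples.

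**Algorithm 2: `UCBSweep`**

1. Let treatment $1$ be the *nominee*. For $k=\lfloor\log_2A\rfloor,\dots,0$, set $N_k=\lfloor2^{-20}p_{2^k}T\rfloor$. If $N_k\ge4A$:
   - Run `Sweep`$(N_k,2^{13+k}N_k)$.
   - Pull the shortlisted treatments, the nominee and the control $N_k$ times each. The top-ranked treatment becomes the nominee.
2. Set $S=[A]$. While $|S|>2$, pull each $b\in S\cup\{0\}$ exactly $\lceil\omega_{S,b}B\rceil$ times and keep the top $\max\{2,\lceil|S|/3\rceil\}$ treatments.
3. Add the nominee to $S$. Pull each $b\in S\cup\{0\}$ exactly $\lceil\max\{\omega_{S,b}B,T/60\}\rceil$ times and recommend the top-ranked treatment.

**Role of the Two Branches.** Step 1 produces the new guarantee. Step 2 uses the sampling rule of Zhang et al. and preserves their guarantee. It keeps a third of the treatments per stage instead of half, which frees budget for step 1.

## 6 Theoretical Results

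Define
$$J=\big\lceil\min\{\ln(mR),\ m\ln(1+A/m)\}\big\rceil,\qquad J_T=\min\{J,\lceil\ln T\rceil\}.$$
Let $J_{\min}$ be the value of $J$ at $R=1$, and let $J_{\max}=\lceil m\ln(1+A/m)\rceil\le A$.

**Theorem 1.** *For $T\ge200A$, `UCBSweep` uses at most $T$ pulls and satisfies both of the following.*

*(a) If $p_{J_T}T\ge2^{22}A$ and $T\ge1/H^*$, then for every $s\in[M]$,*
$$\mathbb P(\hat a\ne a^*)\le2\Big(\frac{2eM}{s}\Big)^s\log_2^2(2T)\,\exp\Big(-\frac{p_{J_T}T}{2^{36}H_s^*}\Big).$$

*(b) We have $\mathbb P(\hat a\ne a^*)\le5Mr\exp(-5T/(12rH_3))$. In the setting of Zhang et al., with independent metrics and $A$ a power of two,*
$$\mathbb P(\hat a\ne a^*)\le5M\log_2A\cdot\exp\Big(-\frac{T}{2H_3\log_2A}\Big).$$

**Proof Roadmap.** The probe with $\beta^2$ of order $N/H_s^*$ gives most of its samples to $a^*$. The difficulty is to show that the sweep can afford to reach this probe. We bound each probe's counts by an ideal allocation of total size $2N$. The key step, Lemma 2, shows that the coordinatewise maximum of these allocations has size $O(NJ_T)$. Appendix B gives the details.

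**Choice of Weights.** With $k_0=\min\{J_{\max},\lceil\ln T\rceil\}$, take
$$p_k=\frac1{4k\ln^2(ek)}+\frac{\mathbf 1\{k\le k_0\}}{2k_0}.$$
These weights use no knowledge of the means, and
$$1/p_{J_T}\le\min\{4J\ln^2(eJ),\ 2J_{\max},\ 2\lceil\ln T\rceil\}.$$
The first term is bounded in terms of $mR$ alone. The last shows that the loss is never of larger order than that of `FC2FB`. The algorithm need not know $s$: the choice $s=1$ gives a prefactor linear in $M$, and $s=M$ gives the full oracle complexity.

**Comparison to `SHRVar`.** Let the metrics be independent, and let all treatments share relative variances $\rho_1^2=1/2\ge\rho_i^2$. Take $z_{a^*}=(\Delta,\dots,\Delta)$ and $z_a=0$ otherwise. Then $R=1$, and (2) with $y=\Delta/2$ gives $H^*\le(72+4A/m)/\Delta^2$.

The first stage of `SHRVar` pulls $a^*$ some $n\le T/(A\log_2A)$ times. With probability $e^{-(4\Delta^2+o(1))n}$, these samples lower $\hat z_{a^*,1}$ by at least $2\Delta$. The other arms' sample means converge independently of this event, so $a^*$ is then eliminated with probability tending to one. The actual exponent of `SHRVar` is therefore at most $4\Delta^2/(A\log_2A)$. The orders compare as follows.

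| Variances | `SHRVar`, at most | `UCBSweep`, at least |
|---|---|---|
| equal, $M$ fixed | $\Delta^2/(A\ln A)$ | $\Delta^2/A$ |
| equal, $M=A$ | $\Delta^2/(A\ln A)$ | $\Delta^2/(\ln A\,(\ln\ln A)^2)$ |
| $M=2$, $\rho_2^2=1/A$ | $\Delta^2/(A\ln A)$ | $\Delta^2/(\ln A\,(\ln\ln A)^2)$ |

### 6.1 A Matching Lower Bound

**Theorem 2.** *Let the metrics be independent, and let all treatments share relative variances $\rho_1^2,\dots,\rho_M^2$ with $\rho_1^2\ge1/2$. Consider any adaptive algorithm, possibly randomized and dependent on $T$.*

*(a) We have $\inf_\mu H^*(\mu)E(\mu)\le2^{14}/J_{\max}$.*

*(b) Let $A\ge\max\{4,m\}$. If a nonincreasing nonnegative sequence $(p_k)$ satisfies $E(\mu)\ge p_{J(\mu)}/H^*(\mu)$ on every instance, then*
$$\sum_{k=1}^{J_{\max}}p_{\max\{k,J_{\min}\}}\le2^{14}.$$

**Optimality.** Given any guarantee as in (b), the weights $2^{-14}p_{\max\{k,J_{\min}\}}\mathbf 1\{k\le J_{\max}\}$ are admissible in Algorithm 2. Theorem 1 then reproduces that guarantee up to an absolute constant. Summability is thus both necessary and sufficient. Since $\sum_k1/k$ diverges, the factor $\ln^2(eJ)$ cannot be replaced by an absolute constant.

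**Cost of Multiple Metrics.** By (a) and Theorem 1, the optimal worst-case loss is $\Theta(m\ln(1+A/m))$. For equal variances this is $\Theta(M\ln(1+A/M))$. It recovers the known $\Theta(\ln A)$ at $M=1$ and becomes $\Theta(A)$ once $M\ge A$.

## 7 Conclusion

`UCBSweep` retains the guarantee of `SHRVar` and reaches the oracle complexity of `M3AB` with an order-optimal dependence on $J$. The lower bound is asymptotic in $T$, uses treatments with common variances, and concerns guarantees over all means rather than a single instance. The constants in Theorem 1(a) are large and unoptimized, and we make no empirical claim. Practical constants and unknown covariances remain open.

## A Proof of Proposition 1

**Part 1.** Fix positive proportions $\omega$. Up to ties, the error event is the union over $a\neq a^*$ and $j$ of the events $\{\hat z_{a,i}\ge\hat z_{a^*,j}\text{ for all }i\}$. Whiten the sample means so that their noise is $\mathcal N(0,I/T)$. Each event becomes a closed polyhedron with nonempty interior that excludes the origin. Its exponent is half its squared distance from the origin.

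For each $q\in Q_M$, the half-space $\{q\cdot\hat z_a\ge\hat z_{a^*,j}\}$ contains the polyhedron and lies at distance $[G_{a,j}(q)]_+/V^\omega_{a,j}(q)^{1/2}$. The normalized Lagrange multipliers at the polyhedron's nearest point give a $q$ for which the two distances agree. The error exponent is therefore
$$\frac12\min_{a\neq a^*,\,j}\ \max_{q\in Q_M}\frac{[G_{a,j}(q)]_+^2}{V^\omega_{a,j}(q)}.$$
This is at least $1/(2h)$ exactly when $h\omega$ is $M$-sufficient. Optimizing over $\omega$ proves the claim.

**Part 2.** The first inequality follows from $Q_s\subseteq Q_M$. For the second, take all $w_b=4/\Delta_{\min}^2$ and put $q$ on a metric attaining $v_a$. Each estimated $z$ value has standard deviation $\Delta_{\min}/2$, so $V^{1/2}\le\Delta_{\min}\le G$.

**Part 3.** Take $q_i\propto[y-z_{a,i}]_+/\rho_{a,i}^2$ on the retained metrics, and let $w_a$ be the term for $a$ in (2). Then $|q|_a/\sqrt{w_a}=y-q\cdot z_a$. Set $w_0=w_{a^*}=9/(v_{a^*}-y)^2$. Since $\rho_{a^*,j}\le1$ and $|\Gamma_aq-\Gamma_{a^*}e_j|_0\le2$,
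$$V^w_{a,j}(q)^{1/2}\le(v_{a^*}-y)+(y-q\cdot z_a)\le G_{a,j}(q).\qquad\blacksquare$$

## B Proof of Theorem 1

### B.1 Budget

In round $k$ of step 1, the shortlist has at most $2^{14+k}$ members. The round costs at most
$$N_k+2^{13+k}N_k+(2^{14+k}+2)N_k\le2^{15+k}N_k.$$
Monotonicity of the weights gives $\sum_{k\ge0}2^kp_{2^k}\le2$, so step 1 costs at most $T/16$.

Step 2 has at most $r-1$ stages, each of which multiplies $|S|$ by at most $2/3$. Rounding therefore adds at most $4A$ pulls in step 2, and at most $4\le2A$ in step 3. The total is at most $T/16+5T/6+T/15+6A\le T$.

### B.2 Part (a)

Fix $s$ and an $s$-sufficient $w$ with $h=\sum_bw_b\le2H_s^*$, together with its vectors $q_{a,j}$. Consider round $k=\lfloor\log_2J_T\rfloor$ and write $N=N_k$. The hypothesis gives $N\ge4A$ and $N\ge2^{-21}p_{J_T}T$.

Let $\beta_0$ be the largest number $2^i$, $i\in\mathbb Z$, with $128h\beta_0^2\le N$. Put $\gamma=\beta_0^2/32$ and $\ell=\log_2(2T)$. Then
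$$\beta_0^2>\frac N{512h},\qquad\gamma\ge\frac{p_{J_T}T}{2^{36}H_s^*}.\tag{3}$$
It suffices to bound the error by $2K_s\ell^2e^{-\gamma}$, so we may assume $\gamma\ge\ln K_s$. Since $\beta_0^2\le T/H^*\le T^2$, it follows that $\beta_0\in\mathcal B$ and $s(\beta_0)\ge s$.

Let $\mathcal B_0=\{\beta\in\mathcal B:\beta\ge\beta_0\}$. Every element of $\mathcal B$ is at least $8$, so $|\mathcal B|\le\ell-3$. We analyze the probes in $\mathcal B_0$ on unlimited streams, and then check that they fit within $L$.

**A Tail Bound.** If $X\sim\mathcal N(0,C)$ and $t\in[M]$, then
$$\mathbb P\big(\exists x\text{ with at most }t\text{ nonzero entries}:\ |x\cdot X|>u\sqrt{x^\top Cx}\,\big)\le K_te^{-u^2/4}.\tag{4}$$
Indeed, on each of the $\binom Mt\le(eM/t)^t$ supports, the largest squared ratio is $\chi_t^2$, and $\mathbb Ee^{\chi_t^2/4}=2^{t/2}$.

**The Control.** Let $\mathcal E_0$ be the event that $|x\cdot(\hat\mu_0-\mu_0)|\le\beta_0|x|_0/\sqrt N$ for all $x$ with at most $s+1$ nonzero entries. By (4) and $K_{\min\{s+1,M\}}\le K_s^2$, it fails with probability at most $K_s^2e^{-8\gamma}\le e^{-\gamma}$.

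Condition on a value of $\hat\mu_0$ in $\mathcal E_0$, and define
$$\tilde z_a=\Gamma_a(\mu_a-\hat\mu_0)+\xi_a,\qquad\tilde v_a=\min_i\tilde z_{a,i}.$$
Then $|\tilde v_a-v_a|\le\beta_0/\sqrt N$. For $q=q_{a,j}$ and $G=G_{a,j}(q)$, sufficiency gives $|\Gamma_aq-\Gamma_{a^*}e_j|_0\le G\sqrt{w_0}$ and $|q|_a\le G\sqrt{w_a}$. Hence
$$\tilde z_{a^*,j}-q\cdot\tilde z_a\ge G\big(1-\beta_0\sqrt{w_0/N}\big)\ge\frac G2\ge\frac{|q|_a}{2\sqrt{w_a}}.\tag{5}$$
In particular, $a^*$ uniquely maximizes $\tilde v_a$.

**Ideal Allocations.** For $\beta\in\mathcal B_0$ and $y>\tilde v_{a^*}$, let
$$f_{a,\beta}(y)=\max_{q\in Q_{s(\beta)}}\frac{y-q\cdot\tilde z_a}{|q|_a},\qquad\text{so that}\qquad y-\tilde v_a\le f_{a,\beta}(y)\le\sqrt m\,(y-\tilde v_a).\tag{6}$$
The sum $\sum_af_{a,\beta}(y)^{-2}$ decreases continuously from $\infty$ to $0$. Define $y_\beta$ and $W_{a,\beta}$ by
$$W_{a,\beta}=\frac{\beta^2}{4f_{a,\beta}(y_\beta)^2},\qquad\sum_{a=1}^AW_{a,\beta}=2N,$$
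and put $\overline W_a=\max_{\beta\in\mathcal B_0}W_{a,\beta}$. These quantities do not depend on the treatment samples.

**Treatment Noise.** Define
$$Z_a=\sup\frac{\sqrt n\,|q\cdot(\hat z_a(n)-\tilde z_a)|}{\beta|q|_a},\qquad Y_a=4Z_a^2\,\mathbf 1\{Z_a>1/2\}.$$
The supremum is over $\beta\in\mathcal B_0$, $q\in Q_{s(\beta)}$ and powers of two $n\le T$. These variables are independent of $\hat\mu_0$. We always have $(1+Z_a)^2\le\frac94(1+Y_a)$, and $Z_a>1/2$ implies $Y_a>1$.

Let $\mathcal E_1$ be the event that $\sum_ax_aY_a<\frac12\sum_ax_a$ for each of the following vectors $x$, indexed by treatments: the indicator of $a^*$, $(w_a)$, $(\overline W_a)$, and $(W_{a,\beta})$ for each $\beta\in\mathcal B_0$.

**Lemma 1.** *The conditional probability that $\mathcal E_1$ fails is at most $6\ell^2e^{-\gamma}$.*

*Proof.* For $u\ge1/4$, (4) and $K_{s(\beta)}\le e^{\beta^2/32}$ give
$$\mathbb P(Z_a^2>u)\le\ell\sum_{\beta\in\mathcal B_0}e^{\beta^2/32-\beta^2u/4}\le2\ell e^{-\beta_0^2u/8}.$$
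Since $\beta_0\ge8$,
$$\mathbb EY_a=\mathbb P(Z_a^2>\tfrac14)+4\int_{1/4}^\infty\mathbb P(Z_a^2>u)\,du\le2\ell e^{-\gamma}(1+32/\beta_0^2)\le3\ell e^{-\gamma}.$$
Apply Markov's inequality to each of the at most $\ell$ vectors. $\blacksquare$

**Lemma 2 (Overlap of Allocations).** *We have $\sum_a\overline W_a\le96NJ_T$.*

*Proof.* We prove one bound for each of the three terms defining $J_T$.

*Number of probes.* Directly, $\sum_a\overline W_a\le2N|\mathcal B_0|\le3N\ln T$.

*Ranks.* If $\tilde v_b\ge\tilde v_a$, then (6) gives $W_{b,\beta}\ge W_{a,\beta}/m$. The treatment with the $i$-th largest $\tilde v$ therefore has $W_{a,\beta}\le2Nm/(m+i-1)$ for every $\beta$. Summing over $i$ gives
$$\sum_a\overline W_a\le2N\big(1+m\ln(1+A/m)\big)\le4NJ_{\max}.$$

*Scales.* Put $v_-=\min_a\tilde v_a$, $t_\beta=y_\beta-v_-$ and $\tau_\beta=\beta/t_\beta$. Then
$$W_{a,\beta}=\frac{\tau_\beta^2}{4\psi_{a,\beta}^2},\qquad\psi_{a,\beta}=\max_{q\in Q_{s(\beta)}}\frac{1-(q\cdot\tilde z_a-v_-)/t_\beta}{|q|_a}\in(0,\sqrt m\,].$$
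Summing over $a$ shows that $\tau_\beta^2\le8mN/A$. There are two cases for a lower bound on $\tau_\beta$.

- If $t_\beta\ge2(\tilde v_{a^*}-v_-)$, then (6) gives $\psi_{a,\beta}\ge1/2$ for all $a$. Hence $\tau_\beta^2\ge2N/A$.
- Otherwise $1/\tau_\beta\le2\Delta_{\max}/\beta_0+4/\sqrt N$. Proposition 1 gives $h\le12A/\Delta_{\min}^2$, so (3) yields $1/\tau_\beta\le160R\sqrt{A/N}$.

All the $\tau_\beta$ thus lie within a factor $160R\sqrt{8m}<2^9mR$ of each other. Partition their range into intervals of the form $[u,2u)$. At most $10+\log_2(mR)\le12\lceil\ln(mR)\rceil$ intervals are needed.

Among the $\beta$ with $\tau_\beta$ in a given interval, let $\beta'$ be the smallest. Any other such $\beta$ has $\beta\ge2\beta'$ and $\tau_\beta<2\tau_{\beta'}$, so $t_\beta>t_{\beta'}$. Also $s(\beta)\ge s(\beta')$. Because $q\cdot\tilde z_a\ge v_-$, these two facts imply $\psi_{a,\beta}\ge\psi_{a,\beta'}$. Therefore $W_{a,\beta}\le4W_{a,\beta'}$ for every $a$, and each interval contributes at most $8N$ to $\sum_a\overline W_a$. $\blacksquare$

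**Lemma 3.** *On $\mathcal E_0\cap\mathcal E_1$, the sweep in round $k$ shortlists $a^*$.*

*Proof.* We first show that all probes in $\mathcal B_0$ fit within $L$. Suppose that, just before a doubling in probe $\beta$, every index is below $y_\beta$. For a treatment with $Z_a\le1/2$, some $q\in Q_{s(\beta)}$ then satisfies
$$q\cdot\tilde z_a+\frac{\beta|q|_a}{2\sqrt{n_a}}<y_\beta,$$
which gives $n_a>W_{a,\beta}$. On $\mathcal E_1$, these treatments carry more than half of the total weight $2N$. So $\sum_an_a>N$, contradicting the loop condition.

A treatment that is doubled therefore has index at least $y_\beta$. This implies $f_{a,\beta}(y_\beta)\le(1+Z_a)\beta/\sqrt{n_a}$, and hence $n_a\le9(1+Y_a)W_{a,\beta}$ before the doubling. Over all probes in $\mathcal B_0$, stream $a$ reaches length at most $1+18(1+Y_a)\overline W_a$. By $\mathcal E_1$ and Lemma 2, the total length is at most
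$$A+27\cdot96NJ_T\le2^{12}NJ_T<2^{13+k}N=L.$$

Now consider probe $\beta_0$. On $\mathcal E_1$ we have $Z_{a^*}\le1/2$, so the index of $a^*$ never falls below $\tilde v_{a^*}$. A treatment $a\ne a^*$ is thus doubled only if its index is at least $\tilde v_{a^*}$. Apply (5) with a metric $j$ attaining $\tilde v_{a^*}$, noting that $q_{a,j}\in Q_{s(\beta_0)}$. A doubling requires
$$\frac{(1+Z_a)\beta_0}{\sqrt{n_a}}\ge\frac1{2\sqrt{w_a}},\qquad\text{hence}\qquad n_a\le9(1+Y_a)\beta_0^2w_a.$$
The suboptimal counts therefore sum to at most $A+27\beta_0^2h<N/2$. The probe ends with total count at least $N$, so $n_{a^*}>N/2$. $\blacksquare$

**The Remaining Comparisons.** Suppose that $a$, $a^*$ and the control each have at least $N$ fresh samples. If $a$ ranks at least as high as $a^*$, then $q_{a,j}\cdot\hat z_a\ge\hat z_{a^*,j}$ for some $j$. Each of the three counts is at least $Nw_b/h$, so this contrast has variance at most $(h/N)G_{a,j}(q_{a,j})^2$. The Gaussian bound $\Phi(-u)\le\frac12e^{-u^2/2}$ shows that the event has probability at most $\frac M2e^{-N/(2h)}\le\frac M2e^{-\gamma}$.

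This applies in rounds $k,k-1,\dots,0$, where the sample sizes are at least $N$, and in step 3, since $T/60\ge N$. A probe's counts sum to less than $2N$, so it contributes at most three treatments to a shortlist. There are at most $\ell$ rounds, so $a^*$ faces at most $\ell(3|\mathcal B|+1)+2\le3\ell^2$ comparisons. If it is shortlisted in round $k$ and wins them all, it is recommended. Since $K_s\ge2eM$,
$$\mathbb P(\hat a\ne a^*)\le\big(1+6\ell^2+\tfrac32M\ell^2\big)e^{-\gamma}\le2K_s\ell^2e^{-\gamma}.\qquad\blacksquare$$

### B.3 Part (b)

We adapt the counting argument of Karnin et al. (2013) and Zhang et al. (2025). Condition on a set $S\ni a^*$ in step 2 or 3. Call a suboptimal $a\in S$ *far* if $d_{S,a}^2\ge1/H_3$.

The standard deviation of $\hat z_{a^*,j}-\hat z_{a,i}$ is at most $(\eta_{S,a^*,j}+\eta_{S,a,i})/\sqrt B$. For each $j$, choose the $i$ attaining the maximum in the definition of $d_{S,a}$. A union bound over $j$ shows that a far treatment ranks at least as high as $a^*$ with probability at most
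$$\varepsilon=\tfrac M2\exp(-B/(2H_3)).$$

In step 2, let $c$ be the number of suboptimal treatments in $S$ that are not far. By (1), $c\le|S|/4$. Eliminating $a^*$ requires at least $|S|/3-c$ far treatments to rank at least as high as it. By Markov's inequality, this has probability at most
$$\frac{|S|-c}{|S|/3-c}\,\varepsilon\le9\varepsilon.$$
In step 3 we have $|S|\le3$, so all rivals are far by (1). The total error is at most $(9(r-1)+2)\varepsilon\le5Mr\,e^{-B/(2H_3)}$, which is the first claim.

Now let $A=2^t$. For $t\ge4$ we have $r\le5t/6$, which gives the second claim. Indeed, $r=3,4,5$ for $t=4,5,6$, and $r<2+(t-1)/\log_23\le5t/6$ for $t\ge7$.

For $t\le3$ we have $r=t$ and $1\le\eta_{S,a,i}\le\rho_S+\lambda_S\le4$. With independent metrics, the two compared estimates have nonnegative covariance. Writing $\eta,\eta'$ for their parameters, their difference has variance at most
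$$\frac{\eta^2+\eta'^2}{B}\le\frac56\cdot\frac{(\eta+\eta')^2}{B}.$$
We may thus replace $B$ by $6B/5=T/t$ in $\varepsilon$, and the second claim follows again. $\blacksquare$

## C Proof of Theorem 2

Keep $\mu_0$ fixed, so that an instance is specified by arbitrary vectors $z_a$. Here $m=\sum_i\rho_i^{-2}$. Changing $z_{a,1}$ by $\delta$ has Kullback–Leibler divergence $\delta^2/(2\rho_1^2)\le\delta^2$ per pull.

**Lemma 4.** *Fix reference means, with ties allowed, and disjoint groups of treatments of sizes $n_g\ge2$. For each $a$ in group $g$, let $\mu^a$ differ from the reference only in treatment $a$ and have $a$ as its unique best treatment. Suppose that the per-pull divergence $\mathrm{KL}_a$ satisfies $H^*(\mu^a)\mathrm{KL}_a\le cn_g$. Then*
$$\sum_g\ \min_{a\in\text{group }g}H^*(\mu^a)E(\mu^a)\le4c.$$

*Proof.* Under the reference, at most one treatment is recommended with probability above $1/2$. Pass to a subsequence of budgets along which this can only be a fixed treatment $a^\circ$.

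Let $T_a$ be the expected number of pulls of $a$ under the reference. For $a\ne a^\circ$, the chain rule and data processing on the event $\{\hat a\ne a\}$ give
$$T_a\mathrm{KL}_a\ge\tfrac12\ln\frac1{\mathbb P_{\mu^a}(\hat a\ne a)}-\ln2.$$
Divide by $T\,\mathrm{KL}_a$, sum over $a$, and let $T\to\infty$. This gives $\sum_{a\ne a^\circ}E(\mu^a)/\mathrm{KL}_a\le2$. Each group contributes at least $n_g/2$ terms, and $1/\mathrm{KL}_a\ge H^*(\mu^a)/(cn_g)$. $\blacksquare$

### C.1 Instances with Many Gap Scales

Start with $A_1=A$. While $A_g\ge2$, form group $g$ of size $n_g=\max\{2,\lceil A_g/(2m)\rceil\}$ and set $A_{g+1}=A_g-n_g$. Let $\bar g$ be the number of groups.

Consecutive groups satisfy $n_g\le3n_{g+1}$. This is clear if $n_g=2$. Otherwise $n_g\le\lceil A_g/2\rceil$, so $A_{g+1}\ge A_g/3$ and the inequality follows.

Also $n_g\le(A_g+4m)/(2m)$, so $A_{g+1}+4m\ge e^{-1/m}(A_g+4m)$. As $A_{\bar g+1}\le1$,
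$$\bar g\ge m\ln\frac{A+4m}{1+4m}\ge m\ln\Big(1+\frac A{10m}\Big)\ge\frac m{10}\ln\Big(1+\frac Am\Big).$$
Hence $J_{\max}\le10\bar g$.

Put $u_g=4^{-g}$. In the reference, treatments in group $g$ have $z=(-u_g,u_g,\dots,u_g)$, and any ungrouped treatment has $z=0$. For $a$ in group $g$, obtain $\mu^a$ by raising $z_{a,1}$ to $u_g$. Then $a$ is the unique best treatment, $\mathrm{KL}_a\le4u_g^2$ and $R\le4^g$. In particular, $J(\mu^a)\le J_{\min}+2g$.

Apply (2) with $y=u_g/2$ and multiply by $u_g^2$. There are three contributions.

- The first term gives $72\le36n_g$.
- Later groups and the ungrouped treatment have all coordinates at most $u_g/4$. Each such treatment gives at most $16/m$, for a total of at most $16A_g/m\le32n_g$.
- Using only metric $1$, the groups $g'\le g$ give at most $\sum_{g'\le g}n_{g'}16^{g'-g}\le n_g\sum_{i\ge0}(3/16)^i\le2n_g$.

Thus $H^*(\mu^a)\mathrm{KL}_a\le280n_g$. Lemma 4 gives $\bar g\inf_\mu H^*(\mu)E(\mu)\le1120$, which proves part (a).

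Under the hypothesis of part (b), Lemma 4 gives $\sum_{g\le\bar g}p_{J_{\min}+2g}\le1120$. By monotonicity, any $2\bar g$ consecutive terms $p_k$ with $k\ge J_{\min}+2$ sum to at most $2240$. Five such blocks cover all indices from $J_{\min}+2$ to $J_{\max}$, so
$$\sum_{k=J_{\min}+2}^{J_{\max}}p_k\le11200.\tag{7}$$

### C.2 Instances with Equal Gaps

Now set $\bar g=\max\{1,\lfloor\log_2m\rfloor-1\}$. Then $J_{\min}\le\bar g+2\le3\bar g$. Since $A\ge\max\{4,m\}$, we also have $2^{\bar g}\le\min\{A/2,2m\}$. For $1\le g\le\bar g$, take $n_g=\lfloor A2^{-g}\rfloor\ge2$. It follows that
$$\max\Big\{\frac Am,\ \sum_{g'\ge g}n_{g'}\Big\}\le2A2^{-g}\le3n_g.$$

Put $u_g=4^g$. In the reference, group $g$ has $z=(0,u_g,\dots,u_g)$, and ungrouped treatments have $z=0$. For $a$ in group $g$, obtain $\mu^a$ by raising $z_{a,1}$ to $u_g$. Every other treatment has value $0$. So $R=1$, $J(\mu^a)=J_{\min}$ and $\mathrm{KL}_a\le u_g^2$.

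Again apply (2) with $y=u_g/2$ and multiply by $u_g^2$.

- The first term gives at most $36n_g$.
- Earlier groups and ungrouped treatments give at most $16A/m\le48n_g$.
- Using only metric $1$, the groups $g'\ge g$ give at most $4\sum_{g'\ge g}n_{g'}\le12n_g$.

Lemma 4 with $c=96$ yields $\bar g\,p_{J_{\min}}\le384$, and so $(J_{\min}+1)p_{J_{\min}}\le2304$. Together with (7),
$$\sum_{k=1}^{J_{\max}}p_{\max\{k,J_{\min}\}}\le2304+11200<2^{14}.\qquad\blacksquare$$
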